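# A 2.77-Approximation for Connected Facility Location with a Hard Limit on the Number of Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial-time algorithm for metric connected facility location that never opens more than a prescribed number $k$ of facilities and has expected approximation ratio 2.77. On the opening cost it loses only a factor $1+\varepsilon$, for any fixed $\varepsilon>0$. Eisenbrand, Grandoni, Rothvoß and Schäfer obtained ratio 4.00 without the limit and 6.85 with it, and Grandoni and Rothvoß lowered the first number to 3.19. Our algorithm solves a linear program in which clients sponsor the open facilities. The analysis detours demand through the optimal core to evenly spaced clients, with a spacing that is itself random. We use two results from 2026 preprints: a 1.288-approximation for Steiner tree and a one-step inequality for rounding facility location LPs. If the core must be a tour, the ratio is 3.10.

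## 1 Introduction

Connected facility location models a network with an expensive shared backbone and cheap individual access links. The input consists of:

- a connected undirected graph with nonnegative edge costs $c$ and shortest-path metric $\ell$;
- facilities $\mathcal F$ with opening costs $f(i)\ge 0$;
- clients $\mathcal D$ with demands $d_j>0$;
- a number $M\ge1$.

A solution opens a nonempty set $F\subseteq\mathcal F$, assigns every client $j$ to some $\sigma(j)\in F$, and builds a tree $T$ containing $F$, called the *core*. Its cost is

$$Z=\sum_{i\in F}f(i)+M\,c(T)+\sum_{j\in\mathcal D}d_j\,\ell(j,\sigma(j)).$$

The three terms are the *opening cost* $O$, the *Steiner cost* $S$ and the *connection cost* $C$. This problem is called CFL. In $k$-CFL we also require $|F|\le k$, so CFL is the case $k=|\mathcal F|$. In tour-CFL the core is a tour.

**Our Results.** For every fixed $\varepsilon>0$, our algorithm opens at most $k$ facilities and satisfies

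$$\mathbf E[Z]\le(1+\varepsilon)\,O^*+2.77\,(S^*+C^*),$$

where $O^*,S^*,C^*$ are the costs of any solution with at most $k$ facilities. This strengthens the 4.00-approximation of Eisenbrand et al. [8] in three respects: the ratio is smaller, the opening cost is almost preserved, and a hard limit on $|F|$ is respected.

| Problem | This paper | Best published bound known to us |
|---|---|---|
| $k$-CFL | 2.77 | 6.85 [8] |
| CFL | 2.77 | 3.19 [9] |
| tour-CFL | 3.10, with or without a limit | 4.12, without a limit [8] |

Table 1: Expected approximation ratios.

We claim no improvement for single-sink rent-or-buy, the special case also treated in [8]. The exponent of the running time is a large constant depending on $\varepsilon$. As in [11], running times count arithmetic operations.

The algorithm has three parts.

1. Solve a facility location LP in which each facility needs a *sponsor* among the clients. Client $j$ may sponsor at most $\alpha d_j/M$ facilities in total.
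2. Round the LP, essentially without raising the probability that any facility opens.
3. Build a Steiner tree on the sponsors and attach the open facilities to it.

Bounding the tree on the sponsors requires only their marginal probabilities. The comparison solution may therefore use strongly dependent sponsors. We space them evenly along the optimal core, which shortens the detours. Randomizing the spacing shortens them further on the edges for which the Steiner tree pays in full.

**Previous and Related Work.** Karger and Minkoff [13] obtained a constant ratio by making each open facility gather enough demand. Our sponsor constraint is a fractional relative of their idea. Swamy and Kumar [17] proved ratios 8.55 for CFL and 15.55 for $k$-CFL. Random sampling of clients is due to Gupta, Kumar and Roughgarden [10], and core detouring and flow canceling are due to Eisenbrand et al. [8]. Grandoni and Rothvoß [9] sample first and add the distance to the sample to each opening cost. Our LP pays for attachments in the same way, but chooses their endpoints itself.

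Better subroutines alone do not give our bound. In the analysis of $k$-CFL in [8], the coefficient of $C^*$ exceeds 2 plus the ratio for the unconnected problem. That ratio cannot beat $1+2/e$ under standard complexity assumptions [12].

We use the deterministic Steiner tree algorithm of Li, Zeng, Zhang and Zhang [14, Theorem 1.1], with ratio $\rho_{st}=1.288$. With the $(\ln4+\varepsilon)$-approximation of Byrka et al. [3] instead, the same proof gives 2.84.

Our rounding builds on the iterative process of Byrka et al. [4, 5] and its analysis by OpenAI [16], in the form given by Hajiaghayi, Mahdian and Mirrokni [11]. Opening a few extra facilities to obtain concentration is an idea of [4]. We need it together with bounds on individual opening probabilities, so we include a proof. Our removal of a constant surplus of facilities follows Li and Svensson [15] and the stability argument of Awasthi, Blum and Sheffet [2].

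**Organization of Paper.** Section 2 proves the detouring bound, and Section 3 treats stable solutions. Section 4 contains the algorithm and the main theorem. Section 5 covers tours, and Section 6 concludes. The rounding theorem is proved in the Appendix.

## 2 Core Detouring with Random Spacing

Let $T$ be a tree in which every client $j$ sits at a vertex $\sigma(j)$. Let $G$ be a nonempty set of vertices, and root $T$ at a vertex of $G$. Fix $\alpha>0$.

For an edge $e$, let $m_e$ be $\alpha/M$ times the demand below $e$. Call $e$ *light* if $m_e\le7/9$ and no vertex of $G$ lies below it. Define

$$(p_e,g_e)=\begin{cases}(m_e,\ 2m_e(1-m_e))&\text{if $e$ is light,}\\(1,\ 0.3851)&\text{otherwise.}\end{cases}$$

**Theorem 1.** There is a random set of marked clients, together with a splittable routing of all demand along $T$ to $G$ and the vertices of marked clients, such that:

- each client $j$ is marked with probability at most $\alpha d_j/M$;
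- the expected flow on each edge $e$ is at most $(M/\alpha)g_e$.

*Proof.* Let $a=9/14$, and draw $\tau\in[a,2a]$ with density $2\tau/(3a^2)$. Then $\mathbf E[\tau]=1$ and $\mathbf E[1/\tau]=28/27$. Set $w=M/(\alpha\tau)$. At each vertex of $G$, add a dummy client whose demand is uniform in $[0,w]$, independently given $w$.

Represent the clients by consecutive intervals on a line, with lengths equal to their demands, in depth-first order of their vertices. Draw $\xi$ uniformly from $[0,w)$. Mark a client if its interval contains a point of $\xi+w\mathbb Z$. Client $j$ is marked with probability at most $d_j\mathbf E[1/w]=\alpha d_j/M$.

For each such point, place capacity $w$ at the corresponding vertex. Balance total demand and total capacity by adding one or the other at the root. Route demand to capacity so that no edge is used in both directions. If the subtree below $e$ has demand $D$, dummies included, and contains $n$ points, the flow on $e$ is $|D-wn|$.

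The subtree occupies an interval. Hence $n$ is $D/w$ rounded up or down, and its mean is $D/w$. Given $w$ and $D$, the expected flow is therefore $w\,\omega(D/w)$, where

$$\omega(x)=2\{x\}(1-\{x\})$$

and $\{x\}$ is the fractional part of $x$. Discarding the dummy demand and any demand added at the root only lowers the flow.

If a vertex of $G$ lies below $e$, then $\{D/w\}$ is uniform. The expected flow is then at most $\mathbf E[w]/3=(M/\alpha)(28/81)$, as required.

Otherwise the expected flow is at most $(M/\alpha)g(m_e)$, where $g(m)=\mathbf E[\omega(m\tau)/\tau]$. If $m\le7/9$, then $m\tau\le1$, and so

$$g(m)=\mathbf E[2m(1-m\tau)]=2m(1-m).$$

It remains to treat $m>7/9$. Put $x=am>1/2$. Write $\int_0^x\omega=x/3+\Psi(x)$. The function $\Psi$ is odd, has period 1, and equals $x^2-\frac23x^3-\frac13x$ on $[0,1]$. With $Q(x)=\Psi(2x)-\Psi(x)$,

$$g(m)=\frac{28}{27}\cdot\frac1x\int_x^{2x}\omega=\frac{28}{27}\left(\frac13+\frac{Q(x)}x\right).$$

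The function $Q$ is also odd with period 1, and $Q(s)=\frac s3(7s-1)(1-2s)$ for $s\in[0,1/2]$. There are two cases.

- Suppose $\{x\}\ge1/2$. On $[0,1/2]$ we have $-Q\le1/84$. Thus $Q(x)\le1/84$ and $Q(x)/x\le1/42$.
- Suppose $s=\{x\}<1/2$, so that $x\ge1+s$. On $[0,1/2]$, the cubic $Q(s)-0.038s$ is largest at $s\approx0.35355$, where it is below $0.0375$. Thus $Q(x)\le0.038(1+s)\le0.038x$.

In both cases $g(m)\le\frac{28}{27}(\frac13+0.038)<0.3851$. ∎

## 3 Stable Solutions

Consider a solution with at least two facilities, in which every client uses a closest open facility. Let $D_i$ be the demand served by $i$, and let $\Delta_i$ be the distance from $i$ to the nearest other open facility. The solution is *$\delta$-stable* if $D_i\Delta_i>\delta C$ for every open $i$.

**Theorem 2.** For fixed $\delta>0$, one can compute in polynomial time a list of solutions, each with at most $k$ facilities, with the following property. For every $\delta$-stable solution with at most $k$ facilities and costs $O,S,C$, some listed solution costs at most $O+2(S+C)$.

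*Proof.* Let $F$ and $T$ be the facilities and the core of the stable solution. To *guess* a value means to try all possibilities. Guess $|F|$, and compute a 4-approximate $|F|$-median solution $P\subseteq\mathcal F$ by local search [1]. The triangle inequality gives

$$\sum_{i\in F}D_i\,\ell(i,P)\le5C.$$

Call $i\in F$ *matched* if some $a_i\in P$ satisfies $\ell(i,a_i)\le\Delta_i/20$. Different matched facilities have different $a_i$. An unmatched facility contributes more than $\delta C/20$ to the sum, so at most $100/\delta$ facilities are unmatched. At most as many members of $P$ are unused. Guess both sets, and put $a_i=i$ for unmatched $i$. We now know the set $\{a_i:i\in F\}$.

Let $\hat\Delta_i=\min_{i'\ne i}\ell(a_i,a_{i'})$. Since $\ell(i,i')\ge\max\{\Delta_i,\Delta_{i'}\}$, we have $0.9\Delta_i\le\hat\Delta_i\le1.1\Delta_i$.

Call a client *near* $a_i$ if it is within $\hat\Delta_i/4$ of $a_i$. Such a client is closer than $\Delta_i/2$ to $i$, so $i$ serves it. Among the facilities within $\hat\Delta_i/10$ of $a_i$, open one, $i^\circ$, that minimizes its opening cost plus the connection cost of the near clients. Facility $i$ is a candidate, so this sum is no larger than in the stable solution.

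We have $\ell(i,i^\circ)\le0.16\Delta_i$. Every other client of $i$ is at distance at least $0.175\Delta_i$ from $i$, so moving it to $i^\circ$ at most doubles its cost.

Finally, an Euler tour of $T$ shows that $\sum_i\Delta_i\le2c(T)$. The facilities $i^\circ$ therefore have a Steiner tree of cost at most $1.32\,c(T)$, and we compute one of cost at most $1.32\rho_{st}\,c(T)\le2c(T)$. ∎

## 4 Connected Facility Location

Put $\beta=1+2/e$. For $y\in[0,1]^{\mathcal F}$ with total mass at least 1, let

$$C_j(y)=\min\Big\{\sum_i x_i\,\ell(i,j):\ 0\le x\le y,\ \sum_ix_i=1\Big\}.$$

The following theorem is proved in the Appendix.

**Theorem 3.** For fixed $\varepsilon>0$, there are a constant $K_0\ge1$ and a randomized algorithm with the following property. Given $y\in[0,1]^{\mathcal F}$ with $1\le\sum_iy_i\le k$, it returns subsets $F_1,F_2$ of the support of $y$ such that:

1. $\Pr[i\in F_1]\le y_i$ for every $i$;
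2. $\mathbf E|F_2|\le K_0$;
3. $\mathbf E\sum_jd_j\,\ell(j,F_1\cup F_2)\le(\beta+\varepsilon)\sum_jd_jC_j(y)$;
4. with probability at least $1-\varepsilon$, it stops within a fixed polynomial time bound and $|F_1\cup F_2|\le k+K_0$.

### 4.1 Sponsored Facilities

Fix $0<\varepsilon<1$, and set $\alpha=0.4515$ and $\gamma=\varepsilon/K_0$. Algorithm `sponsorCFL` takes a limit $k'$ and works as follows.

1. Guess a nonempty set $G$ of at most $3/\gamma$ facilities, an opening cost $f^\circ$ and a distance $\ell^\circ$. Discard every facility $i\notin G$ with $f(i)>f^\circ$ or $\ell(i,G)>\ell^\circ$.

2. Solve the following LP over nonnegative variables, abandoning the guess if it is infeasible:

$$\begin{aligned}
\min\quad&\sum_{i\notin G}f(i)y_i+\beta\sum_{i,j}d_j\ell(i,j)x_{ij}+M\sum_{i\notin G,\,j}\ell(i,j)r_{ij}\\
\text{s.t.}\quad&\sum_ix_{ij}=1,\qquad x_{ij}\le y_i\le1,\qquad \sum_iy_i\le k',\qquad y_i=1\quad(i\in G),\\
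&\sum_jr_{ij}=y_i\quad(i\notin G),\qquad\sum_{i\notin G}r_{ij}\le\alpha d_j/M\quad(j\in\mathcal D).
\end{aligned}$$

3. Apply Theorem 3 to $y$ and $k'$, and open $F=F_1\cup F_2\cup G$.

4. Let each $i\in F_1\setminus G$ choose client $j$ as its sponsor with probability $r_{ij}/y_i$. Compute a $\rho_{st}$-approximate Steiner tree $T_0$ on $G$ and the sponsors.

5. Add shortest paths from each $i\in F_1\setminus G$ to its sponsor, and from each $i\in F_2$ to $G$. Extract a tree containing $F$, and assign each client to a closest open facility.

### 4.2 Analysis

Fix a solution $(F^*,T^*,\sigma^*)$ with $|F^*|\le k'$ and cost $Z^*=O^*+S^*+C^*$.

We first describe the right guess. Put into $G$ all $i\in F^*$ with $f(i)>\gamma Z^*$. There are at most $1/\gamma$ of them. Add a maximal subset of $F^*$ whose pairwise distances exceed $\gamma Z^*/M$. An Euler tour of $T^*$ shows that this subset has at most $2/\gamma$ members.

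Let $f^\circ$ and $\ell^\circ$ be the largest values of $f(i)$ and $\ell(i,G)$ on $F^*\setminus G$, or zero if this set is empty. Then no member of $F^*$ is discarded, and every remaining facility $i\notin G$ satisfies

$$f(i)+M\ell(i,G)\le2\gamma Z^*.\tag{1}$$

Define $p_e$ and $g_e$ from $T^*$, $\sigma^*$ and $G$ as in Section 2. Let $\mathrm{LP}$ be the optimum value in Step 2.

**Lemma 1.** $\displaystyle f(G)+\mathrm{LP}\le O^*+(\beta+\alpha)C^*+\frac\beta\alpha\sum_{e\in T^*}Mc(e)g_e.$

*Proof.* Apply Theorem 1. In each outcome, open $G$ and every facility of $F^*$ that serves a marked client. Let each open facility outside $G$ be sponsored by its first marked client. Send the demand of $j$ to $\sigma^*(j)$, and from there along the routing of Theorem 1.

Let $(x,y,r)$ be the expectation of this construction. Each outcome opens a subset of $F^*$, and $j$ is a sponsor with probability at most $\alpha d_j/M$. Hence $(x,y,r)$ is feasible.

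Its opening cost, including $G$, is at most $O^*$. Its connection cost is at most $C^*+\sum_ec(e)(M/\alpha)g_e$. Client $j$ sponsors only $\sigma^*(j)$, so the last term of the objective is at most $\alpha C^*$. ∎

**Lemma 2.** $\displaystyle M\,\mathbf E[c(T_0)]\le\rho_{st}\Big(\sum_{e\in T^*}Mc(e)p_e+\alpha C^*\Big).$

*Proof.* By Theorem 3(1), client $j$ becomes a sponsor with probability at most $\sum_ir_{ij}\le\alpha d_j/M$.

Join every sponsor $j$ to $\sigma^*(j)$ by a shortest path. These paths have expected length at most $\alpha C^*/M$. Then keep the edges of $T^*$ that have below them a vertex of $G$ or the facility $\sigma^*(j)$ of some sponsor $j$. By the union bound, a light edge is kept with probability at most $m_e=p_e$.

The resulting graph connects $G$ and all sponsors, and $T_0$ costs at most $\rho_{st}$ times as much. ∎

**Theorem 4.** For the right guess, `sponsorCFL` has expected cost at most

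$$O^*+2.769(S^*+C^*)+5\varepsilon Z^*.$$

With probability at least $1-\varepsilon$, it stops in polynomial time and opens at most $k'+K$ facilities, where $K=\lceil K_0+3/\gamma\rceil$.

*Proof.* The second claim follows from Theorem 3(4).

By Theorem 3(1) and (3), opening and attaching $F_1\setminus G$ and connecting the clients costs at most $(1+\varepsilon)\mathrm{LP}$ in expectation. Since $g_e\le1/2$, Lemma 1 gives $\mathrm{LP}\le3Z^*$. By inequality (1) and Theorem 3(2), opening and attaching $F_2\setminus G$ costs at most $2\varepsilon Z^*$ in expectation. Lemmas 1 and 2 now yield

$$\mathbf E[Z]\le O^*+(\beta+\alpha+\rho_{st}\alpha)C^*+\sum_{e\in T^*}Mc(e)\Big(\rho_{st}p_e+\frac\beta\alpha g_e\Big)+5\varepsilon Z^*.$$

The coefficient of $C^*$ is below $2.7688$. For an edge that is not light, the last bracket is

$$1.288+0.3851\,\beta/\alpha<2.7685.$$

For a light edge it is at most

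$$\max_m\Big(\rho_{st}m+\frac{2\beta}\alpha m(1-m)\Big)=\frac{(\rho_{st}+2\beta/\alpha)^2}{8\beta/\alpha}<2.63.\qquad∎$$

With $\rho_{st}$ close to $\ln4$ and $\alpha=0.461$, all three coefficients are below 2.837.

### 4.3 Meeting the Limit

**Theorem 5.** For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for $k$-CFL that always opens at most $k$ facilities and satisfies

$$\mathbf E[Z]\le(1+\varepsilon)O^*+2.77(S^*+C^*)$$

for every feasible solution with costs $O^*,S^*,C^*$. In particular, $k$-CFL and CFL have expected 2.77-approximation algorithms.

*Proof.* Take $\varepsilon<1$ and $K$ as in Theorem 4, and let $\delta=\varepsilon/K$. Output the cheapest solution with at most $k$ facilities among:

- all solutions with one facility;
- the list of Theorem 2 for parameter $\delta/2$;
- if $k>K$, the outputs of `sponsorCFL` with $k'=k-K$, for all guesses, omitting runs that exceed the time bound;
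- the deterministic 6.98-approximation for $k$-CFL from [8, Corollary 4].

The last candidate settles the case $Z^*=0$. Otherwise, start from the comparison solution and keep every client assigned to a closest open facility. While at least two facilities remain and some $i$ has $D_i\Delta_i\le\delta Z^*$, close $i$. Stop after at most $K$ closures.

Each closure raises the connection cost by at most $\delta Z^*$ and raises no other cost. The final connection cost is thus at most $C^*+\varepsilon Z^*\le2Z^*$. One of three cases occurs.

- One facility remains. The first group of candidates contains a solution at least as cheap.
- At least two facilities remain, and none can be closed. The solution is $\delta/2$-stable, so Theorem 2 applies.
- We closed $K$ facilities. Then Theorem 4 applies with $k'=k-K$. Its candidate is omitted or infeasible with probability at most $\varepsilon$, and in that event we pay at most $6.98Z^*$.

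In all cases $\mathbf E[Z]\le O^*+2.769(S^*+C^*)+O(\varepsilon)Z^*$, with an absolute implied constant. Running the algorithm with a suitably smaller $\varepsilon$ proves the claim. ∎

## 5 Extensions

The same scheme applies when the core is a tour.

**Theorem 6.** Tour-CFL has an expected 3.10-approximation algorithm, also under a hard limit of $k$ open facilities.

*Proof.* Use Christofides' algorithm [7] for $T_0$, take every attachment path twice, and shortcut an Euler tour. Replace $M$ by $2M$ in the LP objective.

In place of Theorem 1, cut the comparison tour at a vertex of $G$ and lay out the demands in tour order. Mark clients using a randomly shifted lattice of fixed spacing $w=M/\alpha$. Send each point of demand to the nearest lattice point, stopping at the cut vertex if that point lies beyond either end. The flow across a position is at most its distance to the nearest midpoint between lattice points. This distance has mean $w/4$.

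Lemma 1 then gives the bound $O^*+(\beta+2\alpha)C^*+\frac\beta{4\alpha}S^*$. The proof of Lemma 2 gives $\frac32(S^*+2\alpha C^*)$. Their sum is

$$O^*+(\beta+5\alpha)C^*+\Big(\frac32+\frac\beta{4\alpha}\Big)S^*.$$

For $\alpha=0.272$, both coefficients are below 3.096. The error terms remain $O(\varepsilon)Z^*$.

Theorem 2 also holds for tours. Here $\sum_i\Delta_i$ is at most the tour length, so moving to the facilities $i^\circ$ lengthens the tour by a factor of at most 1.32, and $1.32\cdot1.5<2$. The proof of Theorem 5 now applies, with the tree of the last candidate doubled and shortcut. ∎

## 6 Conclusions

Bounding how often each client acts as a sponsor is enough to control the cost of the core. This leaves the LP free to choose well-spaced facilities, and it is compatible with a hard limit on their number.

Our rounding ignores which facilities could share core edges, so each one pays for its own attachment. It remains open whether rounding connected groups of facilities together can bring the ratio for $k$-CFL closer to $1+2/e$. We also leave derandomization open.

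## Appendix: Proof of Theorem 3

Fix a small constant $\eta\le1/20$. We first remove a little mass from $y$, in proportion to the fluctuations that rounding can cause. We then round in steps of bounded effect.

Facilities may be split into co-located copies, and a facility opens if any of its copies does. Write $C_j=C_j(y)$.

### A.1 Creating Slack

We use bundles in the manner of Charikar and Li [6]. Scan the clients by nondecreasing $C_j$. Make $j$ a *center* unless an earlier center lies within $8C_j$ of it. Every client $j$ then has a center $v$ with $\ell(j,v)\le8C_j$ and $C_v\le C_j$.

Let $\Delta_v>8C_v$ be the distance from center $v$ to the nearest other center. If there is no other center, take $\Delta_v=\infty$ and read $0\cdot\infty$ as 0.

Within the unit of $y$-mass nearest to $v$, let $B_v$ be the part at distance less than $\Delta_v/2$, and let $U_v$ be the part at distance at most $\eta\Delta_v$. The sets $B_v$ are disjoint. Markov's inequality gives

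$$y(B_v)\ge\tfrac34,\qquad\delta_v:=1-y(U_v)\le\frac{C_v}{\eta\Delta_v}.$$

Let $m$ be $\sum_v\delta_v$ plus the mass outside all the $B_v$.

Define $y^\circ=(1-\delta_v/3)y$ on each $B_v$, and $y^\circ=0$ elsewhere. Then $y^\circ(B_v)\ge1/2$ and $1-y^\circ(B_v)\le\frac43\delta_v$. Center $v$ can fill this deficit from the bundle of its nearest other center, within distance $\frac32\Delta_v$. Hence

$$C_v(y^\circ)\le C_v+2\delta_v\Delta_v\le(1+2/\eta)C_v,$$

and so $C_j(y^\circ)\le(9+2/\eta)C_j$ for every client $j$.

Put $y'=(1-\eta^2)y+\eta^2y^\circ$. Then

$$y'\le y,\qquad C_j(y')\le(1+3\eta)C_j,\qquad\sum_iy'_i\le k-\eta^2m/4.\tag{2}$$

Call $v$ *tight* if $\delta_v\le\eta$ and the $y$-mass outside $B_v$ at distance less than $\Delta_v/2$ from $v$ is at most $\eta$. At most $m/\eta$ centers are not tight.

For each tight $v$, choose $a\in U_v$ with probability $y'_a/y'(U_v)$, and move all the $y'$-mass of $U_v$ to $a$. Call $a$ an *atom*, and let $z$ be the resulting vector. It has the same total mass as $y'$, and $\mathbf E[z]=y'$. Each atom satisfies $z_a\ge1-2\delta_v\ge1-2\eta$. Moreover,

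$$\Gamma:=\sum_{i\text{ not an atom}}z_i+\sum_{a\text{ an atom}}(1-z_a)\le m+\frac m\eta+2m\le\frac{2m}\eta.\tag{3}$$

**Lemma 3.** $\mathbf E[C_j(z)]\le(1+O(\eta))C_j$.

*Proof.* Start with an optimal assignment of $j$ under $y'$. At most one center $v$ has $\ell(j,v)<\Delta_v/5$. If there is one, it is the nearest center, so $\ell(j,v)\le8C_j$.

Suppose this $v$ is tight and the assignment does not use all the mass of $U_v$. By optimality, every facility used is within $\ell(j,v)+\eta\Delta_v$ of $j$, and hence closer than $\Delta_v/2$ to $v$. Tightness shows that at most $2\eta$ of the assignment lies outside $U_v$.

Shift enough of it to saturate $U_v$. The facilities of $U_v$ are at least as close to $v$ as all others in the support. The shift therefore costs at most $2\eta\cdot2\ell(j,v)\le32\eta C_j$. Once $U_v$ is saturated, moving its assignment to its atom preserves the expected cost.

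For every other tight center $v$, the members of $U_v$ are at distance at least $(1/5-\eta)\Delta_v$ from $j$. Moving to the atom adds at most $2\eta\Delta_v$, which is a factor of at most $1+14\eta$. The lemma follows from (2). ∎

### A.2 The Rounding Process

Let $A(s)=1+2\int_0^1(1-e^{-ts})\,dt$. On $[0,1]$ this function is concave, with $A(0)=1$, $A(1)=\beta$ and $0<A'\le1$.

For a client $j$, a partial assignment $u$ and numbers $b\ge0$ and $\lambda\in[0,1]$, put

$$s=\sum_iu_i,\qquad V=\sum_iu_i\ell(i,j),$$

$$\phi_\lambda(u,b)=\big(A(\lambda)+A'(\lambda)(s-\lambda)\big)V+(1-s)b.$$

We use the following result of [11, Section 3.2, Lemma 3.3 and Corollary 3.6], which rests on [16, Theorem 4.1].

**Lemma 4 ([11]).** Let $z\in[0,1]^{\mathcal F}$ have total mass at least 1, and let $\lambda\in[0,1]$. One can compute $q_{hi}\in[0,1]$, for $h,i$ in the support of $z$, with

$$q_{ii}=1,\qquad\sum_hz_hq_{hi}=1,$$

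such that the following holds. For every client $j$, every $0\le u\le z$ with $s\le1$, and every $b\ge0$, one can compute vectors $u^h$ with $0\le u^h_i\le(1-q_{hi})u_i$ and

$$\sum_hz_h\Big(\phi_\lambda\big(u^h,\min\{b,\ell(h,j)\}\big)-\phi_\lambda(u,b)\Big)\le\psi(\lambda)(s-\lambda)V+2\eta V.$$

Here $\psi(\lambda)$ does not depend on the client.

We take the accuracy parameter in [11] to be $\eta/2$, which leaves $\eta V$ for evaluating $A$ numerically.

Set $L=\max\{2,\eta^6m\}$. Start with $F_1=\emptyset$, and let $F_2$ consist of any one facility in the support. For each client $j$, maintain $b_j=\ell(j,F_1\cup F_2)$ and a partial assignment $u_j\le z$. Initially $u_j$ attains $C_j(z)$. Let

$$W=\sum_jd_jV_j,\qquad\lambda=\frac1W\sum_jd_jV_js_j,$$

with $\lambda=1$ if $W=0$.

While $\sum_iz_i\ge1$, perform the following step.

1. Compute $q$ from Lemma 4. For each $h$, let $\kappa_h=\sum_{i\ne h}q_{hi}z_i$ and $N_h=\max\{1,\kappa_h/L\}$.
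2. Choose $h$ with probability proportional to $z_hN_h$. If $N_h=1$, add $h$ to $F_1$. Otherwise call the step *damped*, add $h$ to $F_2$, and stop regarding $h$ as an atom if it was one.
3. Put $t_i=q_{hi}/N_h$. For each non-atom $i$, multiply $z_i$ by $1-t_i$. For each atom $i$, independently set $z_i=0$ with probability $t_i$, and otherwise leave it unchanged.
4. For each client, let $\bar u=(1-1/N_h)u+u^h/N_h$, so that $\bar u_i\le(1-t_i)u_i$. Set $u_i=\bar u_i$ for non-atoms, $u_i=0$ for deleted atoms, and $u_i=\bar u_i/(1-t_i)$ for surviving atoms.

These updates preserve $u\le z$ and never increase $u$. When the total mass falls below 1, add at most one further facility to $F_1$, choosing $i$ with probability $z_i$.

Each undamped step removes a facility from the support. Each damped step removes mass at least $L$ in expectation. The expected number of steps is thus finite, which justifies the uses of optional stopping below.

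Define the *drift* of a quantity as $\sum_hz_hN_h\,\mathbf E[\text{its change}\mid h]$. This is a positive multiple of its expected change in the next step.

### A.3 Analysis

**Opening probabilities.** The drift of $z_i$ is $-z_i\sum_hz_hq_{hi}=-z_i$. The drift of $\mathbf 1[i\in F_1]$ is at most $z_i$. Their sum is therefore a supermartingale, and the final opening does not increase it in expectation. Initially $\mathbf E[z_i]\le y_i$, which proves property 1.

**Connection cost.** Let

$$\Phi=\sum_jd_j\phi_\lambda(u_j,b_j)=A(\lambda)W+\sum_jd_j(1-s_j)b_j.$$

By concavity of $A$, using any other value in place of $\lambda$ cannot decrease the first sum. To bound the drift from above, we may therefore hold $\lambda$ fixed during a step.

Along the segment from $u$ to $u^h$, both $s$ and $V$ are affine and nonincreasing, so their product is convex. All other terms of $\phi_\lambda$ are affine in $u$, and $\phi_\lambda$ is nondecreasing in $b$. With $b'=\min\{b,\ell(h,j)\}$, we obtain

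$$N_h\big(\phi_\lambda(\bar u,b')-\phi_\lambda(u,b)\big)\le\phi_\lambda(u^h,b')-\phi_\lambda(u,b).$$

Sum with weights $d_jz_h$ and apply Lemma 4. The terms containing $\psi$ cancel by the choice of $\lambda$, which leaves at most $2\eta W$.

It remains to account for the random deletion of atoms. The new assignment has mean $\bar u$ and independent coordinates. Only the product $sV$ changes in expectation, and it rises by $\sum_a\ell(a,j)\operatorname{Var}(u_a^{\text{new}})$.

For an atom $a\ne h$, this variance is at most $t_au_a$. For $a=h$ it is zero, because either $t_a=1$ or $a$ is no longer an atom. Since

$$\sum_{h\ne a}z_hN_h\frac{q_{ha}}{N_h}=1-z_a\le2\eta$$

and $A'\le1$, the deletions add at most $2\eta W$ to the drift of $\Phi$.

The drift of $W$ is at most $-W$. Hence $\Phi+4\eta W$ is a supermartingale, with initial value $(\beta+4\eta)\sum_jd_jC_j(z)$.

After the final opening, the expected distance of client $j$ is at most $V_j+(1-s_j)b_j$. The demand-weighted sum of these bounds is at most $\Phi$, because $A\ge1$. With Lemma 3, this proves property 3 for small $\eta$.

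**Damped steps.** The *loss* of a step is the mass it removes from facilities other than $h$. Let $\Lambda$ be the total loss, and let $n_d$ be the number of damped steps. A damped step has expected loss exactly $L$, so

$$L\,\mathbf E[n_d]\le\mathbf E[\Lambda].$$

Non-atoms lose at most their initial mass, plus one unit for each atom reclassified in a damped step.

Now consider a surviving atom $a$. In each step, deletion by another facility has weight $1-z_a$. Being chosen itself has weight $z_aN_a\ge z_a$, and after that it is no longer a surviving atom. So $a$ is deleted by another facility, while still an atom, with probability at most $1-z_a$.

It follows that $\mathbf E[\Lambda]\le\Gamma+\mathbf E[n_d]$. Using $L\ge2$ and (3),

$$\mathbf E[\Lambda]\le2\Gamma,\qquad\mathbf E[n_d]\le2\Gamma/L\le4\eta^{-7}.\tag{4}$$

Since $|F_2|\le1+n_d$, property 2 follows.

**Number of facilities.** Let $X$ be $\sum_iz_i$ plus the sum of $1/N_h$ over the steps taken so far. Its drift is $\sum_hz_h-\sum_iz_i=0$, so $X$ is a martingale. By (2), it starts at a value of at most $k-\eta^2m/4$. At the end, $|F_1|\le X+1$.

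An increment of $X$ equals the *gain* $(1-z_h)/N_h\in[0,1]$ minus the loss. Since $X$ is a martingale, the expected total gain equals $\mathbf E[\Lambda]$.

Given $h$, the loss is a sum of independent terms in $[0,1]$, with mean $\mu=\kappa_h/N_h\le L$. Its second moment is at most $(L+1)\mu$. The square of an increment is at most the gain plus the squared loss. By (3) and (4), the final value of $X$ satisfies

$$\operatorname{Var}(X)\le(L+2)\,\mathbf E[\Lambda]\le8Lm/\eta.$$

Chebyshev's inequality gives

$$\Pr[X>k+\eta^{-4}]\le\frac{8Lm/\eta}{(\eta^2m/4+\eta^{-4})^2}\le128\eta.$$

For the last inequality, keep the first term in the denominator if $L=\eta^6m$. Otherwise $L=2$ and $m\le2\eta^{-6}$, and we keep the second term.

Finally, (4) gives $\Pr[n_d>\eta^{-8}]\le4\eta$. With probability at least $1-132\eta$, the process therefore takes polynomially many steps and opens at most $k+K_0$ facilities, where $K_0=\eta^{-8}+\eta^{-4}+2$. Choosing $\eta$ to be a sufficiently small multiple of $\varepsilon$ proves property 4. ∎
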